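# Caching for an Anonymous Crowd: Linear Prediction Solves the Conditional Offloading Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random caching at small base stations is considered when $U$ independent users make non-stationary, time-correlated requests for $N$ files, and only the request counts are observed. The best policy minimizes the offloading loss conditioned on the entire history. Bharath, Nagananda, Gündüz and Poor formulated this problem, replaced it by its unconditional version, and left the conditional one open. We show that in a crowd it reduces to linear filtering. Suppose that requests are Poisson, that each user has memory $\tau$, and that each file has an expected audience of at least $\kappa$ users. Ignoring the history costs $O(N/U)$. A linear filter of the counts costs only $O((N/U)\min\{1,\tau/\kappa\})$ relative to the Bayes oracle, uniformly in the horizon. Both orders are attained. The general bound covers all popularity profiles and all $\beta$-mixing users. For stationary users, an online algorithm learns the filter after a waiting time that is nearly linear in $N\tau$. The randomness of the request instants is essential: if every user requests in every slot, linear prediction can remain suboptimal however large the crowd.

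## I. Introduction

Storing popular files at small base stations (sBSs) relieves the backhaul of a dense wireless network. Placement for a known popularity profile is studied in [1], [2]. The time needed to learn a fixed profile is bounded in [3], and regret against the best fixed cache is analyzed in [4], [5]. These benchmarks do not exploit the fact that a user's recent requests predict the next ones.

Bharath, Nagananda, Gündüz and Poor [6] consider independent users whose requests are non-stationary and dependent across time. Their objective is the offloading loss conditioned on all requests received so far. Because this history keeps growing and its effect is hard to estimate, they analyze the unconditional loss instead and leave the conditional loss to future work.

General results on conditional prediction do not settle the question. The estimator of [7] conditions on a history of fixed length. The predictor of [8] needs a sample size exponential in its window length. The rates of [9] are polynomial in the number of hidden states, which is $N^U$ for $U$ distinct Markovian users.

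Closer to our work are results on superpositions. Many sparse independent streams add up to a nearly Poisson stream [10], but this limit discards the predictability that we wish to use. Gaussian approximations and moment estimators for aggregated Markov models appear in [11], [12], and limit theorems for filters in [13], [14]. We know of no earlier bound on the advantage of nonlinear over linear prediction of a superposition that is uniform in the horizon, the dimension and the laws of the users. In this paper we prove such a bound and show that it is sharp.

The main findings are as follows:

1. The conditional popularity profile is close to a linear function of the past counts. A file with expected audience $m$ retains a nonlinear part of order at most $\tau/m$, on the scale of the largest possible value of the history.
2. A base station that knows only the mean and covariance of the counts can therefore nearly match an oracle that knows the law of every user.
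3. No policy with this knowledge does better in order. In the worst case, second-order statistics suffice exactly when the audience of a file is much larger than the memory of a user.
4. The result does not follow from the central limit theorem. It fails for noiseless counts, although these are also asymptotically Gaussian.
5. For stationary users, the filter can be learned online in polynomial time.

The proof is a form of Stein's method. It uses martingale decomposition [15], the coupling of mixing sequences [16], Stein couplings [17] and Hájek's projection [18]. Smoothing by noise is combined with Stein identities in [19]. The device that gives the sharp order here is to split the crowd in two and let the request noise of one half absorb local changes in the other.

Sections II and III give the model and the problem. Section IV contains the main results. Section V treats sharpness under Poisson and Bernoulli requests. Section VI gives the cache update algorithm, and Section VII concludes.

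## II. System Model

We use the network of [6]. The sBSs form a Poisson point process, and $\lambda>0$ is the mean number of them within range of a user. Each sBS fills its cache with $M$ independent draws from a distribution $\Pi=(\pi_1,\dots,\pi_N)$. A request for file $i$ is missed by all sBSs in range with probability

$$g(\pi_i)=\exp\{-\lambda[1-(1-\pi_i)^M]\}.$$

The cost of a miss is normalized to one. We condition on the users in the coverage area of the base station (BS), so their number $U\ge1$ is fixed.

### A. User Request Model

In slot $s\in\{1,\dots,t\}$, user $v$ is interested in one file $X^v_s$. The processes $X^1,\dots,X^U$ are independent. They may be non-stationary and may have different laws. Their memory is measured by

$$\beta(\tau)=\max_{v,u}\big\|\mathbb P_{X^v_{\le u},\,X^v_{>u+\tau}}-\mathbb P_{X^v_{\le u}}\otimes\mathbb P_{X^v_{>u+\tau}}\big\|_{\rm TV},$$

where the total variation distance is the supremum over events.

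A *cell* is a pair $k=(s,i)$ of a slot and a file. Define

$$x^v_k=\mathbf 1\{X^v_s=i\},\qquad S_k=\sum_v x^v_k,\qquad m_k=\mathbb ES_k,\qquad d_k=1+m_k .$$

We call $S_k$ the *audience* of the cell. A subscript $s$ denotes the vector of the $N$ cells of slot $s$, so $m_s/U$ is the unconditional popularity profile.

Each user requests the current file of interest at the ticks of an independent Poisson clock, with $r>0$ ticks per slot on average. The BS does not see who made a request. It observes the counts $Y_k$, which, given the interests, are independent Poisson variables with means $rS_k$.

Throughout, $C$ denotes a constant that depends only on $r$ and may change from line to line.

## III. Problem Statement

For a nonnegative vector $p$, let $\mathcal T(\Pi,p)=\sum_ip_ig(\pi_i)$, and let $\Pi(p)$ be a minimizer over the simplex. Put

$$\hat S_s=\mathbb E[S_s\mid Y_1,\dots,Y_{s-1}].$$

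Then $\hat S_s/U$ is the conditional popularity profile of a uniformly chosen user. An oracle that knows the laws of all users minimizes the conditional offloading loss by choosing $\Pi(\hat S_s)$.

A policy chooses $\Pi_s$ from the counts before slot $s$. Its *offloading loss gap* is

$$\Delta=\frac1{tU}\sum_{s=1}^t\mathbb E\big[\mathcal T(\Pi_s,\hat S_s)-\mathcal T(\Pi(\hat S_s),\hat S_s)\big].$$

Our bounds involve the two quantities

$$\mathcal V=\frac1{tU}\sum_k\frac{m_k}{d_k},\qquad \mathcal W_\tau=\frac1{tU}\sum_k\frac{m_k}{d_k}\min\Big\{1,\frac{\tau}{d_k}\Big\}.$$

Always $\mathcal V\le N/U$. If $m_k\ge\kappa$ for all $k$, then $\mathcal W_\tau\le\mathcal V\min\{1,\tau/\kappa\}$.

## IV. Main Results

We first relate the gap to a prediction error. A *predictor* is a sequence $R_s\in\mathbb R^N$ of functions of the counts before slot $s$. Its error relative to the oracle is

$$\mathcal E(R)=\frac1{tU}\sum_k\frac{\mathbb E(\hat S_k-R_k)^2}{d_k}.$$

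Its *plug-in policy* is $\Pi(R_s^+)$, where $R_k^+=R_k\mathbf 1\{R_k\ge1\}$.

**Theorem 1.** *The unconditional policy $\Pi(m_s)$ has $\Delta\le12\,\mathcal V$. The plug-in policy of any predictor has $\Delta\le C(\mathcal E(R)+\mathcal W_1)$. Both bounds also hold for the contribution of each slot separately.*

*Proof.* See Appendix A.

For $H\in\mathbb N\cup\{\infty\}$, let $S^H_k$ be the least-squares affine predictor of $S_k$ from the counts of the preceding $H$ slots, or of all preceding slots if there are fewer. It equals $1/r$ times the corresponding predictor of $Y_k$. It therefore depends only on $r$ and on the mean and covariance of the observed counts. The following is the main result.

**Theorem 2.** *For all $N,U,t$, all independent users, and all $1\le\tau\le H$ with $\tau\in\mathbb N$,*

$$\mathcal E(S^H)\le C\Big(\mathcal W_\tau+\frac{\tau}{H}\mathcal V+\beta(\tau)\Big). \tag{1}$$

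*The same bound holds for the gap $\Delta$ of the plug-in policy of $S^H$, for all $\lambda$ and $M$.*

*Proof.* See Appendix B.

**Remarks:**

(1) The oracle uses the whole history, yet (1) does not deteriorate with $t$. Nor does it require a lower bound on the popularities. Each file is charged according to its own audience.

(2) Suppose that the users are Markov chains, possibly distinct and time-inhomogeneous, which contract total variation by $1/2$ in every $t_{\rm mix}$ steps. Take $\tau=t_{\rm mix}\lceil2\log_2U\rceil$, with $U\ge2$. For a constant profile $p$ with positive entries, the policy with $H=\infty$ has

$$\Delta\le C\,\frac{t_{\rm mix}\log U}{U^2}\sum_i\frac1{p_i}.$$

The gap of the unconditional policy can be of order $N/U$.

(3) Taking $\tau=t$ removes the mixing assumption. Whatever the users do, nonlinear prediction gains little until the horizon is comparable to the audience of a file.

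(4) Suppose that both the policy and the oracle refresh the caches only every $T$ slots. Then the bounds for $H=\infty$ hold with $CT$ in place of $C$. To see this, factorize by refresh periods instead of slots in Step 2 of Appendix B, which multiplies the two bounds in (9) by $T$. Then apply (5) to the sums over a period, using the subadditivity of $(p-q)^2/(p+q)$.

## V. Poisson and Bernoulli Requests

### A. Poisson request model

We now show that both orders are exact. Let $N\ge4$ be even, let $U=\kappa N$ with $\kappa\in\mathbb N$, and let $\alpha N\le M\le N$ for some $\alpha>0$. Fix $\tau\ge2$ and $t\ge\tau+1$. Consider all populations with $\beta(\tau)=0$ and $m_k=\kappa$ for every $k$.

Let $\Delta^{(j)}$ be the smallest worst-case gap of a possibly randomized policy that is told, for each user, the joint law of the interests in every $j$ slots.

**Theorem 3.** *With constants depending only on $r$, $\lambda$ and $\alpha$,*

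$$\Delta^{(1)}\asymp\frac NU,\qquad \Delta^{(2)}\asymp\frac NU\min\Big\{1,\frac{\tau N}{U}\Big\}.$$

*Proof.* The upper bounds follow from Theorems 1 and 2. For the lower bounds, split the files into pairs labelled $\pm1$, and assign $n=2\kappa$ users to each pair. For a given pair, let $\bar S_s$ be the difference of its two audiences, and let $\bar Y_s$ be the difference of its two counts. Given the interests, the $\bar Y_s$ are independent, with means $r\bar S_s$ and variance $rn$.

In both constructions below, the interests of all users of a pair are multiplied in slot $s$ by a common sign. These signs are parameters of the law, and they do not affect the marginals disclosed to the policy. Draw them independently and uniformly. The signs of slot $s$ are then independent of the earlier counts. By convexity of $g$, every policy has expected loss at least $g(1/N)$ in each slot.

The oracle knows the signs. For it, the two files have conditional popularities $(1\pm z_s)/N$, where $z_s=\mathbb E[\bar S_s\mid Y_{<s}]/n\in[-1,1]$. On $[\frac1{2N},\frac3{2N}]$, differentiation gives $g'\le-c_1N$ and $g''\le c_2N^2$, with $c_1,c_2>0$ depending only on $\lambda$ and $\alpha$. Put $\epsilon=\min\{1/2,c_1/c_2\}$. Compared with uniform caching, the probabilities $(1\pm\epsilon z_s)/N$ lower the loss of the pair by at least

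$$(2c_1\epsilon-c_2\epsilon^2)z_s^2/N\ge c_1\epsilon z_s^2/N.$$

The gap, averaged over the signs, is thus at least

$$\frac{c_1\epsilon}{2t}\sum_s\mathbb Ez_s^2. \tag{2}$$

In computing $\mathbb Ez_s^2$ we may take all signs to be $+1$.

For $\Delta^{(1)}$, each user draws a fresh uniform sign every two slots and holds it for both. In the second slot, Cauchy–Schwarz gives

$$n^2\,\mathbb Ez_s^2\ge\frac{(\mathbb E\bar S_s\bar Y_{s-1})^2}{\mathbb E\bar Y_{s-1}^2}=\frac{rn}{1+r}.$$

Hence (2) is at least of order $1/\kappa$.

For $\Delta^{(2)}$, we use Hadamard codewords. Let $q\ge2$ be the largest integer with $2^q-2\le\tau$. Divide time into frames whose slots are numbered $j=1,\dots,2^q-1$, and identify $j$ with its binary expansion. In each frame, each user draws a fresh uniform $a\in\mathbb F_2^q$ and has interest $(-1)^{a\cdot j}$ in slot $j$. The interests are pairwise independent and uniform, and $\beta(\tau)=0$.

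Fix $j>2^{q-1}$ and put $P=j-2^{q-1}$. The $P$ pairs $\{l,l\oplus j\}$ with $2^{q-1}\le l<j$ are disjoint and precede $j$. Let $Q=\sum_l\bar Y_l\bar Y_{l\oplus j}$. In a product of three or four distinct $\bar S$'s, only the terms that involve a single user have nonzero mean. Therefore

$$\mathbb E\bar S_jQ=r^2nP,\qquad \mathbb EQ^2=P(r^2+r)^2n^2+P(P-1)r^4n,$$

and

$$n^2\,\mathbb Ez_j^2\ge\frac{(\mathbb E\bar S_jQ)^2}{\mathbb EQ^2}\ge\Big(\frac{(1+1/r)^2}{P}+\frac1n\Big)^{-1}.$$

At least a quarter of the slots of a frame have $P\ge2^{q-2}\ge\tau/8$, and complete frames cover at least half of the horizon. So (2) is at least of order $\min\{\tau,\kappa\}/\kappa^2$. ∎

The same calculation allows a different number of users for each pair. Thus the term $\mathcal W_\tau$ in (1) is sharp for every profile built from such pairs.

### B. Bernoulli request model

In the Bernoulli model of [6], each user makes a request in each slot with some fixed probability. If this probability is one, then $Y=S$. For a fixed stationary law with finite memory and positive popularities, an analogue of (1) would give $\mathcal E=O(U^{-2})$. This is false.

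**Theorem 4.** *Let $Y=S$ and $N=7$. There are a stationary law with $\beta(1)=0$ and a constant $c>0$ with the following property. If all $U$ users have this law and $t\ge2\log_2U+4$, then every affine predictor has $\mathcal E\ge c/U$.*

The example is a non-minimum-phase moving average, a class for which optimal prediction is known to be generally nonlinear [20]. The point here is that the nonlinearity survives superposition.

*Proof.* Label the files $0,\dots,6$. Let $X^v_s=c^v_s+2c^v_{s-1}$, where the $c^v_s$, $s\in\mathbb Z$, are independent and uniform on $\{0,1,2\}$. Put $B_s=\sum_vc^v_s$. The BS observes $O_s=\sum_iiS_{s,i}=B_s+2B_{s-1}$. Telescoping gives

$$\sum_{l=1}^{s-1}(-2)^{l-1}O_{s-l}\equiv B_{s-1}\pmod{2^{s-1}}.$$

Since $0\le B_{s-1}\le2U$, the past determines $B_{s-1}$ once $s>\log_2U+2$. For such $s$,

$$\sum_ii\hat S_{s,i}=U+2B_{s-1}.$$

We show that $B_{s-1}$ is far from every affine function of the past. Let $e(a,a')$ equal $1$ at $(2,0)$ and $(2,1)$, equal $-1$ at $(0,1)$ and $(0,2)$, and vanish elsewhere. For independent uniform $a,a'$,

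$$\mathbb E[e\mid a+2a']=0,\qquad\mathbb E[e\mid a]=\tfrac23(a-1),\qquad\mathbb E[e\mid a']=-\tfrac13(a'-1).$$

Put $\phi(a,a')=e(a,a')+\frac13(a'-1)$ and

$$\zeta^v=\sum_{l\ge0}(-\tfrac12)^l\phi(c^v_{s-1-l},c^v_{s-2-l}).$$

Given the two arguments of the $l$th term, the conditional mean of $\zeta^v$ is $(-\frac12)^l$ times the value of $e$ at those arguments. So $\zeta^v$ is centered and orthogonal to every function of a single $X^v_u$ with $u<s$. Also $\mathbb E\zeta^vc^v_{s-1}=4/9$.

It follows that $\zeta=\sum_v\zeta^v$ is orthogonal to all affine functions of the past counts, while $\mathbb E\zeta B_{s-1}=4U/9$ and $\mathbb E\zeta^2=O(U)$. By Cauchy–Schwarz, every affine $R_s$ satisfies

$$\mathbb E\Big(\sum_ii(\hat S_{s,i}-R_{s,i})\Big)^2\ge c'U$$

for an absolute constant $c'>0$. This holds in at least half of the slots. Since $d_k\le2U$, the theorem follows. ∎

## VI. Cache Update Algorithm

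We return to Poisson requests and drop the assumption that the moments are known. The algorithm applies the forecaster of Vovk, Azoury and Warmuth [21], [22] to each file. It uses only $r$, $U$ and a memory $H$. Put $\theta=1/(HU^2)$. In each slot $s>H$:

1. Form $z_s=(1,Y_{s-1},\dots,Y_{s-H})\in\mathbb R^{NH+1}$.
2. For each file $i$, compute
$$R_{s,i}=\frac1r\Big[Y_{1,i}+z_s^\top\Big(\theta I+\sum_{u=H+1}^sz_uz_u^\top\Big)^{-1}\sum_{u=H+1}^{s-1}(Y_{u,i}-Y_{1,i})z_u\Big].$$
3. Fill the caches according to $\Pi(R_s^+)$.

Step 2 takes $O(N^2H^2)$ operations per slot by rank-one updates. Step 3 is a separable convex program.

**Theorem 5.** *Let the users be stationary, and let $t\ge2H$. Simultaneously for all integers $1\le\tau\le H$, the gap of the algorithm, averaged over the slots $H<s\le t$, is at most*

$$C\Big(\mathcal W_\tau+\frac\tau H\mathcal V+\beta(\tau)+\frac NU\cdot\frac{NH\log^3(tU)}t\Big). \tag{3}$$

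*Proof.* See Appendix C.

For example, let $0<\epsilon<1$. Suppose that $\beta(\tau)\le\epsilon N/U$ and that every expected audience is at least $\tau/\epsilon$. With $H=\lceil\tau/\epsilon\rceil$, the gap is $O(\epsilon N/U)$ as soon as

$$t\ge CN\tau\epsilon^{-2}\log^3(tU). \tag{4}$$

The loss is then within an $O(\epsilon)$ fraction of the largest possible value of the history, and no user's law has been estimated.

## VII. Concluding Remarks

For independent users with Poisson requests, the conditional offloading problem of [6] reduces to linear filtering. The error of this reduction is governed by the ratio of a user's memory to a file's audience, and its order is exact.

Some limits should be noted. The value of the history is itself at most of order $N/U$, and the reduction gives no improvement for files whose audience is below the memory. Fetching costs are not charged. Theorem 5 assumes stationarity, although Theorem 2 does not. Bernoulli requests with probability below one are not treated. It would also be interesting to determine $\Delta^{(j)}$ for $j\ge3$.

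## Appendix A: Proof of Theorem 1

We first show that, for nonnegative vectors $p$ and $q$,

$$\mathcal T(\Pi(q),p)-\mathcal T(\Pi(p),p)\le4\sum_i\frac{(p_i-q_i)^2}{p_i+q_i}, \tag{5}$$

with $0/0=0$. Let $u_i$ and $u_i'$ be the miss probabilities under $\Pi(q)$ and $\Pi(p)$, and let $e_i=u_i-u_i'$. The function $g$ is log-convex and at most one. So the midpoint of the two policies has miss probabilities at most

$$\sqrt{u_iu_i'}\le\frac{u_i+u_i'}2-\frac{e_i^2}8.$$

Comparing each optimal policy with the midpoint gives

$$\sum_i q_ie_i\le-\frac14\sum_i q_ie_i^2,\qquad\sum_i p_ie_i\ge\frac14\sum_i p_ie_i^2.$$

Thus $E=\sum_i(p_i-q_i)e_i$ is at least the left side of (5), and is also at least $\frac14\sum_i(p_i+q_i)e_i^2$. Cauchy–Schwarz gives $E^2\le4E\sum_i(p_i-q_i)^2/(p_i+q_i)$, which proves (5).

Now fix a cell and drop its index. The audience is a sum of independent Bernoulli variables. By Jensen's inequality,

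$$\mathbb E(\hat S-m)^2\le m,\qquad \mathbb E(\hat S-m)^4\le m+3m^2.$$

Hence $\mathbb E[(\hat S-m)^2/(\hat S+m)]\le\min\{1,2m\}\le3m/d$, which gives the first claim.

For the second claim, let $\psi=(\hat S-R^+)^2/(\hat S+R^+)$. There are three cases.

- If $m\le4$, then $\psi\le(\hat S-R)^2+\hat S$ and $d\le5$.
- If $m>4$ and $\hat S\ge m/2$, then $|\hat S-R^+|\le2|\hat S-R|$, so $\psi\le10(\hat S-R)^2/d$.
- If $m>4$ and $\hat S<m/2$, then $\psi\le|\hat S-R^+|\le(\hat S-R)^2/d+d$. This event has probability at most $64/m^2$.

In all cases, $\mathbb E\psi\le C\,\mathbb E(\hat S-R)^2/d+Cm/d^2$. Summing and applying (5) completes the proof. ∎

## Appendix B: Proof of Theorem 2

For any predictor,

$$\mathbb E(S_k-R_k)^2=\mathbb E(S_k-\hat S_k)^2+\mathbb E(\hat S_k-R_k)^2.$$

It therefore suffices to prove (1) for one affine predictor with memory $H$. The claim about $\Delta$ then follows from Theorem 1, since $\mathcal W_1\le\mathcal W_\tau$.

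Vectors and matrices are indexed by cells. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Put

$$D=\operatorname{diag}(d_k),\qquad \xi^v=D^{-1/2}x^v,\qquad V=tU\mathcal V,\qquad W=tU\mathcal W_\tau.$$

### Step 1: Local martingale increments

Split time into consecutive blocks of $\tau$ slots, the last possibly shorter. Let $\mathcal F^v_b$ be generated by the interests of user $v$ in blocks $1,\dots,b$, and let it be trivial for $b\le0$. Write $\mathbb E_b$ for the corresponding conditional expectation. Let $P_b$ be the coordinate projection onto blocks $b$ and $b+1$, and define

$$a_{vb}=P_b(\mathbb E_b\xi^v-\mathbb E_{b-1}\xi^v).$$

These vectors are centered and mutually uncorrelated. On block $b$, their sum over the block index equals $\xi^v-\mathbb E_{b-2}\xi^v$. Hence

$$D^{-1/2}(S-m)=\sum_{v,b}a_{vb}+e_0,$$

where $e_0=\sum_v(\mathbb E_{b-2}\xi^v-\mathbb E\xi^v)$ on block $b$.

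A random variable $q\in[0,1]$ has $\operatorname{Var}q=\mathbb E[q(q-\mathbb Eq)]\le\mathbb E(q-\mathbb Eq)_+$. Apply this to $q=\mathbb E_{b-2}x^v_{s,i}$ and sum over the files. The sum is at most $\beta(\tau)$, so $\mathbb E\|e_0\|^2\le tU\beta(\tau)$. Also $\sum_{v,b}\mathbb E\|a_{vb}\|^2\le V$.

If $H<\infty$, let $h=\lfloor H/\tau\rfloor$, and discard the indices $b$ in the residue class modulo $h$ that contributes least to the last sum. If $H=\infty$, discard nothing. From now on, sums over $b$ run over the retained indices. With $\sigma=\sum_{v,b}a_{vb}$, we obtain

$$D^{-1/2}(S-m)=\sigma+e_1,\qquad\mathbb E\|e_1\|^2\le4\frac\tau HV+2tU\beta(\tau). \tag{6}$$

The matrix

$$\Gamma=\operatorname{Cov}(\sigma)=\sum_{v,b}\mathbb E\,a_{vb}a_{vb}^\top \tag{7}$$

is block diagonal with respect to runs of at most $H$ consecutive slots. On a single slot $s$, each $a_{vb}$ is either zero or a martingale increment of $\xi_s^v$. So

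$$\Gamma_{ss}\preceq\sum_v\mathbb E\,\xi_s^v(\xi^v_s)^\top=\operatorname{diag}(m_{s,i}/d_{s,i})\preceq I. \tag{8}$$

### Step 2: The filter

Let $K=\Gamma+I/r$, and take its block Cholesky factorization by slots. This gives a block lower triangular matrix $A$ with identity diagonal blocks, such that $AK$ is block upper triangular and $AKA^\top$ is block diagonal. The diagonal blocks of $AKA^\top$ are Schur complements, and are at most $K_{ss}$. By (8),

$$A\Gamma A^\top\preceq(1+1/r)I,\qquad AA^\top\preceq(1+r)I. \tag{9}$$

Put $\tilde Y=D^{-1/2}(Y/r-m)$ and define

$$\tilde S=m+D^{1/2}(I-A)\tilde Y. \tag{10}$$

The matrix $A$ is block diagonal with respect to the same runs as $\Gamma$. So $\tilde S$ is an affine predictor with memory at most $H$.

Let $f=D^{-1/2}(\hat S-\tilde S)$ and $|f|=(\mathbb E\|f\|^2)^{1/2}<\infty$. Since $f_s=\mathbb E[(A\tilde Y)_s\mid Y_{<s}]$,

$$tU\,\mathcal E(\tilde S)=|f|^2=\mathbb E\langle A\tilde Y,f\rangle. \tag{11}$$

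### Step 3: Splitting the crowd

Assign each user to a half $c\in\{1,2\}$ by an independent fair coin. Let $S^c$ and $Y^c$ be the audiences and counts of half $c$. Define

$$\nu^c=Y^c-rS^c,\qquad Z^c_k=\frac{\sqrt{d_k}\,\nu_k^c}{\max\{S_k^c,d_k/2\}},\qquad Z=\frac{Z^1+Z^2}2 .$$

Given the interests and the coins, the $Z^c_k$ are independent and centered, with variances at most $2r$.

The vector $e_2=D^{-1/2}(\nu^1+\nu^2)-Z$ satisfies

$$\mathbb E\|e_2\|^2=\sum_{k,c}\frac r{d_k}\,\mathbb E\frac{(S_k^c-d_k/2)_+^2}{S^c_k}\le\sum_{k,c}\frac{2r\operatorname{Var}S^c_k}{d_k^2}\le2rW. \tag{12}$$

Here we used $\operatorname{Var}S_k^c\le\mathbb ES_k^c=m_k/2<d_k/2$. By (6),

$$\tilde Y=KZ+(\sigma-\Gamma Z)+e_1+e_2/r.$$

The vector $(AKZ)_s$ involves only the noise of slots $s,s+1,\dots$, whereas $f_s$ depends only on earlier counts. Thus $\mathbb E\langle AKZ,f\rangle=0$. We shall prove

$$\mathbb E\langle A(\sigma-\Gamma Z),f\rangle\le C\sqrt{W+tU\beta(\tau)}\;|f|. \tag{13}$$

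Together with (6), (9), (11) and (12), this gives

$$|f|^2\le C\big(W+\tau V/H+tU\beta(\tau)\big)^{1/2}|f|,$$

which proves (1).

### Step 4: Resampling one user locally

For each $(v,b)$, we construct a trajectory $x^{vb}$ with two properties:

(i) Its conditional law given $\mathcal F_b^v$ is the conditional law of $x^v$ given $\mathcal F^v_{b-1}$. In particular, it has the law of $x^v$ and agrees with $x^v$ before block $b$.

(ii) It agrees with $x^v$ after block $b+1$, except on a *failure* event of probability at most $2\beta(\tau)$.

To do so, consider the laws of the part of $x^v$ after block $b+1$, given $\mathcal F^v_b$ and given $\mathcal F^v_{b-1}$. In expectation, each is within $\beta(\tau)$ of the unconditional law. Couple them maximally, and extend this to a coupling of the two conditional laws of the whole trajectory. Then draw $x^{vb}$ from the resulting conditional law given $x^v$, using fresh randomness.

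Let $\Omega_v$ consist of $x^v$ and all its resampled versions. The $\Omega_v$ and the coins are independent. Let $\mathcal C$ be the $\sigma$-field that they generate. The counts are still generated from the original trajectories.

Dropping the indices $(v,b)$, put

$$\delta=x^{vb}-x^v,\qquad\eta=P_bD^{-1/2}\delta,\qquad w=\|a\|^2+\|\eta\|^2.$$

By (i), $\mathbb E[a\mid x^{vb}]=0$. Consequently,

$$\mathbb E\,a\eta^\top=-\mathbb E\,a(P_b\xi^v)^\top=-\mathbb E\,aa^\top. \tag{14}$$

We need two estimates. The first is a Bessel inequality. For any scalar functions $\varphi_{vb}$ of $\Omega_v$,

$$\Big\|A\sum_{v,b}\mathbb E[a_{vb}\varphi_{vb}]\Big\|^2\le(1+1/r)\sum_{v,b}\mathbb E\varphi_{vb}^2. \tag{15}$$

To prove it, take the inner product with a unit vector $u$ and apply Cauchy–Schwarz. By (7) and (9), $\sum_{v,b}\mathbb E\langle u,Aa_{vb}\rangle^2\le1+1/r$.

The second estimate is

$$\Phi:=\sum_{v,b}\big(\mathbb E[w\min\{1,w\}]+\mathbb P(\text{failure})\big)\le C\big(W+tU\beta(\tau)\big). \tag{16}$$

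To prove it, let $\chi(u)=u^2/(1+u)$ for $u\ge0$. This function is increasing and convex, and $\chi(u)\le u\min\{1,u\}\le2\chi(u)$. Let $y=\|P_b\xi^v\|^2$, and let $y'$ be the same quantity for $x^{vb}$. Then

$$w\le2\mathbb E_by+2\mathbb E_{b-1}y+y+y'.$$

By Jensen's inequality, $\mathbb E\chi(w)\le\mathbb E\chi(6y)\le36\,\mathbb E\chi(y)$. Since $y$ is a sum of at most $2\tau$ terms of the form $1/d_k$, convexity also gives

$$\chi(y)\le\sum_{k\text{ in blocks }b,\,b+1}\frac{x^v_k}{d_k}\min\Big\{1,\frac{2\tau}{d_k}\Big\}.$$

Hence $\sum_{v,b}\mathbb E\chi(y)\le4W$. With (ii), this proves (16).

### Step 5: Absorbing the change in the other half

Fix $(v,b)$, and let a star denote the half that does not contain $v$. Define the events

$$\mathcal L=\{\text{no failure},\ w\le1/4\},\qquad\mathcal G=\mathcal L\cap\{\gamma\le1\},\qquad\text{where }\gamma=r\sum_{k:\,\delta_k\ne0}\frac1{S^*_k}$$

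and $1/0=\infty$. The event $\mathcal L$ depends only on $\Omega_v$. On it, $\eta=D^{-1/2}\delta$. Since $\delta_k\in\{0,\pm1\}$, every cell with $\delta_k\neq0$ then has $d_k\ge4$.

Consider such a cell. The variable $S_k^*$ is independent of $\Omega_v$. It is a sum of independent Bernoulli variables with mean $\mu\in[d_k/2-1,d_k/2]$, so $\mu\ge d_k/4$. Integrate the bound $\mathbb Eu^{S_k^*}\le e^{-\mu(1-u)}$ over $[0,1]$ against $du$ and against $(1-u)\,du$. Together with the usual fourth-moment bound, this gives

$$\mathbb E\frac1{1+S^*_k}\le\frac4{d_k},\qquad\mathbb E\frac1{(1+S_k^*)^2}\le\frac{32}{d_k^2},\qquad\mathbb E(S_k^*-d_k/2)^4\le Cd_k^2. \tag{17}$$

In particular, on $\mathcal L$,

$$\mathbb P(\gamma>1\mid\Omega_v)\le\sum_{k:\,\delta_k\ne0}\mathbb E\min\Big\{1,\frac r{S_k^*}\Big\}\le Cw. \tag{18}$$

It follows from the definition of $\Phi$ that

$$\sum_{v,b}\mathbb E[w^2\mathbf 1_{\mathcal L}]\le\Phi,\qquad\sum_{v,b}\mathbb E[w\mathbf 1_{\mathcal G^c}]\le C\Phi. \tag{19}$$

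On $\mathcal G$ we have $S^*+\delta\ge0$, and

$$\Lambda=\prod_{k:\,\delta_k\ne0}(1+\delta_k/S_k^*)^{Y_k^*}e^{-r\delta_k}$$

is the likelihood ratio that changes the mean of $Y^*$ from $rS^*$ to $r(S^*+\delta)$. Here $0^0=1$. Write $F(S)=\mathbb E[f\mid S]$. Since $f$ depends only on $Y^1+Y^2$,

$$F(S+\delta)=\mathbb E[\Lambda f\mid\mathcal C]\quad\text{on }\mathcal G. \tag{20}$$

Define the remainder

$$\rho=\mathbf 1_{\mathcal G}(\Lambda-1)-\mathbf 1_{\mathcal L}\langle\eta,Z^*\rangle .$$

It is a function of $\Omega_v$, $S^*$ and $Y^*$ only. We claim that

$$\mathbb E[\rho^2\mid\Omega_v]\le Cw^2\mathbf 1_{\mathcal L}. \tag{21}$$

On $\mathcal G$, let $\ell=\sum_{k:\,\delta_k\ne0}\delta_k\nu^*_k/S^*_k$. Given $\mathcal C$, Poisson moments yield $\mathbb E\Lambda^2=e^\gamma$ and $\mathbb E\Lambda\ell=\mathbb E\ell^2=\gamma$. Hence

$$\mathbb E[(\Lambda-1-\ell)^2\mid\mathcal C]=e^\gamma-1-\gamma\le\gamma^2.$$

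Moreover,

$$\mathbb E[(\ell-\langle\eta,Z^*\rangle)^2\mid\mathcal C]\le4r\sum_{k:\,\delta_k\ne0}\frac{(S^*_k-d_k/2)^2}{S_k^*\,d_k^2}.$$

On $\mathcal G$ we may bound $1/S_k^*$ by $2/(1+S_k^*)$, and then average over $S^*$ using (17). By Minkowski's inequality, the first expression contributes at most $C\|\eta\|^4$. By Cauchy–Schwarz, the second contributes at most $C\sum_{k:\,\delta_k\ne0}d_k^{-2}\le C\|\eta\|^4$. Finally, on $\mathcal L\setminus\mathcal G$ we have $\mathbb E[\rho^2\mid\mathcal C]\le2rw$, and (18) applies. This proves (21).

### Step 6: Proof of (13)

The vector $S+\delta$ is a function of $x^{vb}$ and of the other users, so $\mathbb E\langle Aa,F(S+\delta)\rangle=0$. Subtracting these terms and using (20) gives

$$\mathbb E\langle A(\sigma-\Gamma Z),f\rangle=E_1+E_2+E_3,$$

where

$$E_1=\sum_{v,b}\mathbb E\big[\mathbf 1_{\mathcal G^c}\langle Aa,F(S)-F(S+\delta)\rangle\big],\qquad E_2=-\mathbb E\Big\langle A\sum_{v,b}a\rho,\ f\Big\rangle,$$

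$$E_3=\sum_{c=1}^2\mathbb E\big\langle A(J_c-\Gamma/2)Z^{3-c},f\big\rangle,\qquad J_c=-\sum_{v\text{ in half }c}\ \sum_b\mathbf 1_{\mathcal L}\,a\eta^\top.$$

We bound each term by $C\sqrt\Phi\,|f|$.

*The term $E_1$.* Let $\Psi=A^\top F$. By (9), $\mathbb E\|\Psi(S)\|^2\le(1+r)|f|^2$. Fix a half $c$, and let $\mathcal H$ be generated by the coins and by the $\Omega_v$ of the other half. For $v$ in half $c$, define

$$\Psi_v(z)=\mathbb E[\Psi(S)\mid\mathcal H,x^v=z]-\mathbb E[\Psi(S)\mid\mathcal H].$$

The event $\mathcal G$ is determined by $\mathcal H$ and $\Omega_v$. We may therefore average over the remaining users of half $c$. The contribution of this half becomes

$$\mathbb E\sum_{v\text{ in half }c}\ \sum_b\mathbf 1_{\mathcal G^c}\big\langle a,P_b\Psi_v(x^v)-P_b\Psi_v(x^{vb})\big\rangle.$$

Given $\mathcal H$, the $\Psi_v(x^v)$ are projections of $\Psi(S)$ onto mutually orthogonal subspaces. Each cell is retained by at most two of the $P_b$. Thus

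$$\mathbb E\sum_{v\text{ in half }c}\ \sum_b\|P_b\Psi_v(x^v)\|^2\le2(1+r)|f|^2.$$

The same holds with $x^{vb}$ in place of $x^v$, because they have the same law given $\mathcal H$. Cauchy–Schwarz and (19) now give $|E_1|\le C\sqrt\Phi\,|f|$.

*The term $E_2$.* Fix a half $c$, and let $\mathcal H'$ be generated by the coins, $S^{3-c}$ and $Y^{3-c}$. Given $\mathcal H'$, the $\Omega_v$ of half $c$ are independent and have their original laws. So the vectors $q_v=\sum_ba_{vb}\rho_{vb}$ of this half are conditionally independent. With all sums taken over this half,

$$\mathbb E\Big\|A\sum_vq_v\Big\|^2\le(1+r)\,\mathbb E\sum_v\|q_v\|^2+\mathbb E\Big\|A\sum_v\mathbb E[q_v\mid\mathcal H']\Big\|^2.$$

Each coordinate of $q_v$ receives at most two terms, and $\|a\|^2\le1/4$ whenever $\rho\ne0$. Hence $\|q_v\|^2\le\sum_b\rho_{vb}^2$. To the last term, apply (15) conditionally on $\mathcal H'$. Both terms are then at most $C\sum_{v,b}\mathbb E\rho_{vb}^2$, which is at most $C\Phi$ by (19) and (21). So $|E_2|\le C\sqrt\Phi\,|f|$.

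*The term $E_3$.* The matrix $J_c$ is $\mathcal C$-measurable. By the properties of $Z^{3-c}$ in Step 3,

$$\mathbb E\|A(J_c-\Gamma/2)Z^{3-c}\|^2\le2r\,\mathbb E\|A(J_c-\mathbb EJ_c)\|_F^2+2r\,\|A(\mathbb EJ_c-\Gamma/2)\|_F^2.$$

Now $J_c$ is a sum of independent matrices, one for each user. In each of them, every row receives at most two terms. So the first term on the right is at most $C\sum_{v,b}\mathbb E[w^2\mathbf 1_{\mathcal L}]\le C\Phi$.

By (7) and (14),

$$\mathbb EJ_c-\Gamma/2=\frac12\sum_{v,b}\mathbb E[\mathbf 1_{\mathcal L^c}\,a\eta^\top].$$

Apply (15) to each column. The second term is then at most $C\sum_{v,b}\mathbb E[\mathbf 1_{\mathcal L^c}\|\eta\|^2]$, which is at most $C\Phi$ by (19). So $|E_3|\le C\sqrt\Phi\,|f|$.

With (16), these three bounds prove (13), and hence the theorem. ∎

## Appendix C: Proof of Theorem 5

We use the following pathwise guarantee [21], [22]. For arbitrary vectors $z_s\in\mathbb R^n$ and labels $y_s$, let

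$$\hat y_s=z_s^\top\Big(\theta I+\sum_{u\le s}z_uz_u^\top\Big)^{-1}\sum_{u<s}y_uz_u.$$

Then, for every $\omega\in\mathbb R^n$,

$$\sum_s(\hat y_s-y_s)^2\le\sum_s(\omega^\top z_s-y_s)^2+\theta\|\omega\|^2+n\max_sy_s^2\,\ln\Big(1+\frac1\theta\sum_s\|z_s\|^2\Big). \tag{22}$$

Fix a file $i$. By stationarity, we may write $m_i$ and $d_i$ without a slot index. We apply (22) over the slots $H<s\le t$, with $y_s=Y_{s,i}-Y_{1,i}$ and $n=NH+1$.

Let $\tilde S$ be the predictor (10). Choose the slot in this range that minimizes $\mathbb E(Y_{s,i}-r\tilde S_{s,i})^2$, and use the affine rule of that slot in every slot. By stationarity, its mean squared error in each slot is at most that of $r\tilde S_{s,i}$. Let $\omega$ be its coefficient vector, with $Y_{1,i}$ subtracted from the intercept. This random choice is allowed because (22) holds pathwise.

By (9) and (10), the coefficients of the counts have squared norm at most $(1+r)d_i$. The intercept therefore has second moment at most $Cd_iHU^2$. Hence $\theta\,\mathbb E\|\omega\|^2\le Cd_i$.

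For $|u|\le1$, independence of the users gives

$$\ln\mathbb Ee^{u(Y_{s,i}-rm_i)}\le m_i\big(e^{r(e^u-1)}-1-ru\big)\le Cm_iu^2.$$

Taking $u=\pm d_i^{-1/2}$ and a union bound over the slots yields $\mathbb E\max_sy_s^4\le Cd_i^2\log^4t$. The argument of the logarithm in (22) has mean at most $CtH^2U^4$, so the logarithm has second moment at most $C\log^2(tU)$. By Cauchy–Schwarz, the last term of (22) has mean at most $Cd_iNH\log^3(tU)$.

Take expectations in (22), and subtract $\sum_s\mathbb E(Y_{s,i}-r\hat S_{s,i})^2$ from both sides. This gives

$$\sum_{s>H}\frac{\mathbb E(\hat S_{s,i}-R_{s,i})^2}{d_i}\le\sum_{s>H}\frac{\mathbb E(\hat S_{s,i}-\tilde S_{s,i})^2}{d_i}+CNH\log^3(tU).$$

Sum over the files, and use the bound on $\mathcal E(\tilde S)$ from Appendix B. Applying Theorem 1 slot by slot and dividing by $(t-H)U\ge tU/2$ proves (3). ∎

## References

[1] N. Golrezaei, K. Shanmugam, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless video content delivery through distributed caching helpers," in *Proc. IEEE INFOCOM*, 2012.

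[2] B. Błaszczyszyn and A. Giovanidis, "Optimal geographic caching in cellular networks," in *Proc. IEEE ICC*, 2015.

[3] B. N. Bharath, K. G. Nagananda, and H. V. Poor, "A learning-based approach to caching in heterogenous small cell networks," arXiv:1508.03517.

[4] G. S. Paschos, A. Destounis, L. Vigneri, and G. Iosifidis, "Learning to cache with no regrets," arXiv:1904.09849.

[5] R. Bhattacharjee, S. Banerjee, and A. Sinha, "Fundamental limits of online network-caching," arXiv:2003.14085.

[6] B. N. Bharath, K. G. Nagananda, D. Gündüz, and H. V. Poor, "Caching with time-varying popularity profiles: A learning-theoretic perspective," arXiv:1805.06571.

[7] A. Zimin and C. H. Lampert, "Conditional risk minimization for stochastic processes," arXiv:1510.02706.

[8] V. Sharan, S. Kakade, P. Liang, and G. Valiant, "Prediction with a short memory," arXiv:1612.02526.

[9] Y. Han, T. Jiang, and Y. Wu, "Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes," arXiv:2404.15454.

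[10] B. Grigelionis, "On the convergence of sums of random step processes to a Poisson process," *Theory Probab. Appl.*, vol. 8, 1963.

[11] L.-P. Liu, D. Sheldon, and T. G. Dietterich, "Gaussian approximation of collective graphical models," in *Proc. ICML*, 2014.

[12] G. Bernstein and D. Sheldon, "Consistently estimating Markov chains with noisy aggregate data," in *Proc. AISTATS*, 2016.

[13] H. J. Kushner and W. J. Runggaldier, "Filtering and control for wide bandwidth noise driven systems," *IEEE Trans. Autom. Control*, vol. 32, 1987.

[14] E. M. Goggin, "Convergence in distribution of conditional expectations," *Ann. Probab.*, vol. 22, 1994.

[15] M. I. Gordin, "The central limit theorem for stationary processes," *Soviet Math. Dokl.*, vol. 10, 1969.

[16] H. C. P. Berbee, *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, 1979.

[17] L. H. Y. Chen and A. Röllin, "Stein couplings for normal approximation," arXiv:1003.6039.

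[18] J. Hájek, "Asymptotic normality of simple linear rank statistics under alternatives," *Ann. Math. Statist.*, vol. 39, 1968.

[19] I. Nourdin, G. Peccati, and Y. Swan, "Entropy and the fourth moment phenomenon," *J. Funct. Anal.*, vol. 266, 2014.

[20] M. Rosenblatt, *Gaussian and Non-Gaussian Linear Time Series and Random Fields*. Springer, 2000.

[21] V. Vovk, "Competitive on-line statistics," *Int. Statist. Rev.*, vol. 69, 2001.

[22] K. S. Azoury and M. K. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Mach. Learn.*, vol. 43, 2001.
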